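# A Short Cut for the Tortoise: An Elementary Complexity Analysis of Preprocessing for Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Portnoy and Koenker (1997) found that preprocessing reduces the cost of an exact quantile regression with $n$ observations and $p$ parameters to $O_p((np)^{2(1+a)/3}p^3\log n)+O_p(np)$, given a solver that needs order $n^a$ iterations per digit of accuracy. We give a short proof for fixed $p$, under their density and moment conditions and a regularity condition that their confidence bands presuppose. For iid errors, that condition says only that the error density is positive at the quantile. The main observation is that dilating a data point changes nothing but its weight, so a comparison of two volumes can replace the analysis of the second best vertex. Without the regularity condition the asserted band width can fail. The operation count is then still attained by a different method, if integer parts are available at unit cost.

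## 1. Introduction

An observation far from a quantile regression plane affects the fit only through its design vector and the side on which it lies. Portnoy and Koenker (1997), hereafter PK, turned this fact into an algorithm in the spirit of Floyd and Rivest (1975). They fit a subsample, draw a confidence band around the fit, and merge the observations outside the band into two "globs". Their main result (Theorem 6.1 in the version of May 30, 1997) is that problems with about $(np)^{2/3}$ rows then suffice. With a good interior point solver, the leading cost is of order $np$, against $np^2$ for least squares.

Most of the work in their proof goes into passing from an approximate solution to an exact one. They express the difference in objective value between two adjacent vertices through inverse design matrices and the signs of all residuals. They show that this difference is rarely small, and then invoke a purification theorem from linear programming. The band rests on asymptotic normality and an estimate of the error density. Finally, a bound derived for iid data is applied to the globbed sample, which is not iid. We know of no other proof. Chernozhukov, Fernández-Val and Melly (2022), who extend the method, quote the result.

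The proof below needs none of these steps. Every subproblem is solved only approximately, and convexity shows that an accepted answer is nearly optimal for the *original* sample. We then round once, by interpolating the $p$ observations with the smallest absolute residuals. Rounding works because an interpolated observation almost always stays interpolated when its weight is slightly reduced. Markov's and Chebyshev's inequalities supply all the probability that the proof requires.

Several ingredients are borrowed. Rounding by smallest slacks is standard, and Spielman and Teng (2003) analyze it for Gaussian perturbations of linear programs by bounding five geometric quantities. Varying one weight with the others held fixed is the idea of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987); see also Beier and Vöcking (2006). Park and Klabjan (2016) use aggregated observations as a lower bound for the $\ell_1$ objective. Wang, Wonka and Ye (2013) fix residual signs by enclosing the solution in a ball. Our consistency lemma follows the convexity method of Pollard (1991) and Hjort and Pollard (1993). What appears to be new is the use of dilation to find a random weight in an unweighted regression, together with the reduction to a single rounding.

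Section 2 states the conditions. Sections 3 and 4, with the two lemmas proved in the Appendix, contain the whole proof. Section 5, which the proof does not use, explains why one condition has to be made explicit.

## 2. The Quantile Regression Problem

Write $z_i=(x_i,Y_i)$, where $Y_i=x_i'\beta+u_i$ for $i=1,\dots,n$. Fix $\tau\in(0,1)$ and put $\psi(r)=\tau-I(r<0)$, $\rho(r)=r\psi(r)$ and $\kappa=\min(\tau,1-\tau)$. The function $\rho$ is convex and positively homogeneous, and $\kappa|r|\le\rho(r)\le|r|$. We wish to minimize

$$R(b)=\sum_{i=1}^n\rho(r_i(b)),\qquad r_i(b)=Y_i-x_i'b. \tag{2.1}$$

Call $b$ an *$\epsilon$-minimizer* if $R(b)\le\min R+\epsilon$.

For a set $h$ of $p$ indices, let $b(h)=X(h)^{-1}Y(h)$ be the fit that interpolates those observations. We use two elementary facts (Koenker and Bassett, 1978). First, if the design has rank $p$, some $b(h)$ minimizes $R$. Second, if no residual outside $h$ vanishes, $b(h)$ is a minimizer exactly when

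$$\sum_{i\notin h}\psi(r_i(b(h)))\,x_i'X(h)^{-1}\in[-\tau,1-\tau]^p. \tag{2.2}$$

This is the statement that zero is a subgradient.

The conditions listed by PK are these.

**(i)** The $z_i$ are iid with a continuous density on $\mathbb R^{p+1}$, bounded by a constant $B$.

**(ii)** $E|x_{ij}|^p<\infty$, and $E|Y_i|^\gamma<\infty$ for some $\gamma>0$. We may take $\gamma\le1$.

Under (i), every $X(h)$ is almost surely nonsingular.

PK construct their bands in the *iid error model*, where $u_i$ is independent of $x_i$ and has distribution function $F$ and density $f$, centered so that $F(0)=\tau$. The width of those bands is proportional to $1/f(0)$, so they presuppose $f(0)>0$. We state this requirement in a form that also allows the errors to depend on the design.

**(iii)** $E[x_i\psi(u_i)]=0$; the density of $(x_i,u_i)$ is positive at some point $(x_0,0)$; and $P(|u_i|\le t\|x_i\|)=O(t)$ as $t\to0$. If $E\|x_i\|^2=\infty$, which (ii) permits only for $p=1$, the iid error model holds.

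The first clause identifies $\beta$ as the population coefficient. In the iid error model, (i) makes $f$ bounded and continuous, and $P(|u_i|\le t\|x_i\|)\le 2t\,(\sup f)\,E\|x_i\|$. In that model, therefore, (iii) reduces to $f(0)>0$.

As in PK's proof, $p$ is fixed, and the constants in $O_p$ bounds may depend on the law of the data. Costs are counts of arithmetic operations and comparisons. The letter $C$ denotes an absolute constant.

## 3. Complexity without Preprocessing

Following PK, call an interior point method an *$n^a$-algorithm*, $a\ge0$, if on a problem with $N$ rows it reduces the duality gap from $\Delta_0$ to $\epsilon$ in $O(N^a\log(\Delta_0/\epsilon))$ iterations, each costing $O(Np^2)$. The initial gap $\Delta_0$, taken at the origin, is at most the sum of the absolute responses. Here, as in PK, this rate is a hypothesis about the solver on the problems passed to it. By weak duality, its output is an $\epsilon$-minimizer.

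One tolerance will serve throughout. Let $L$ be the least power of two that is at least $n$ and at least every $|x_{ij}|$ and $|Y_i|$. Set

$$\epsilon=\kappa L^{-(3p+5)}. \tag{3.1}$$

By (ii) and Markov's inequality, the chance that some entry exceeds $n^{2/\gamma}$ in absolute value is $O(1/n)$. Hence $\log L=O_p(\log n)$.

In every problem below, the responses are sums of disjoint sets of the $Y_i$, so $\Delta_0\le nL$. An $n^a$-algorithm therefore finds an $\epsilon$-minimizer of any such problem with $N$ rows in

$$O(N^{1+a}p^3\log L) \tag{3.2}$$

operations. This bound does not require the rows to be independent.

To *round* a vector $b$, let $h$ index the $p$ smallest values of $|r_i(b)|$ in the full sample, compute $b(h)$, and test (2.2). This takes $O(np+p^3)$ operations. If the test fails, finish by the simplex method, so that the output is exact in any case. Lemma A.1 below shows that, with probability $1-O(1/n)$, the test succeeds for *every* $\epsilon$-minimizer $b$ of $R$. The simplex step thus has no effect on an $O_p$ bound, and we obtain the following.

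**Theorem 3.1.** *For fixed $p$, under (i) and (ii), an $n^a$-algorithm followed by rounding minimizes $R$ exactly in $O_p(n^{1+a}p^3\log n)$ operations.*

## 4. Preprocessing

Given a preliminary estimate $\tilde\beta$ and a radius $t$, let $\mathcal B_t=\{b:\|b-\tilde\beta\|\le t\}$. The planes with coefficients in this ball sweep out the band $x'\tilde\beta\pm t\|x\|$. Put

$$J_H=\{i>p:\ r_i(\tilde\beta)>t\|x_i\|\},\qquad J_L=\{i>p:\ r_i(\tilde\beta)<-t\|x_i\|\}.$$

The first $p$ observations are excluded only to keep the design of full rank. Replace the observations in each of $J_H$ and $J_L$ by their sum. The result is a quantile regression problem with objective

$$G_t(b)=\sum_{i\notin J_H\cup J_L}\rho(r_i(b))+\rho\Big(\sum_{i\in J_H}r_i(b)\Big)+\rho\Big(\sum_{i\in J_L}r_i(b)\Big).$$

**Lemma 4.1.** *An $\epsilon$-minimizer of $G_t$ that lies in $\mathcal B_t$ is an $\epsilon$-minimizer of $R$. If all $\epsilon$-minimizers of $R$ lie in the interior of $\mathcal B_t$, then so do all $\epsilon$-minimizers of $G_t$.*

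**Proof:** Subadditivity of $\rho$ gives $G_t\le R$. Equality holds on $\mathcal B_t$, because there the residuals within each glob have a common sign. This proves the first assertion.

Under the hypothesis of the second, a minimizer of $R$ is a local, hence global, minimizer of $G_t$. The set of $\epsilon$-minimizers of $G_t$ is convex and contains this interior point. By the first assertion it cannot meet the boundary of $\mathcal B_t$. ∎

### 4.1. The Algorithm

The theorem of PK asserts the existence of a suitable band, so we are free to choose one. We find its width by doubling, which avoids estimating any density.

```
β̃ ← an ε-minimizer for the first m observations
t ← sqrt(p/m)
repeat {
    form the globs for radius t
    b ← an ε-minimizer of G_t
    if ‖b − β̃‖ ≤ t: round b and return
    t ← 2t
}
```

By Lemma 4.1 the loop ends, and the vector passed to the rounding step is an $\epsilon$-minimizer of $R$. Let $M$ be the number of observations outside the globs in the last cycle. Every cycle solves a problem with at most $M+2$ rows.

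The full sample is read only before and after the loop. Beforehand, compute $L$, the first pair of globs, and the ratios $|r_i(\tilde\beta)|/\|x_i\|$, and put the ratios in a heap. This costs $O(np)$. When $t$ grows, each observation that enters the band is taken from the heap and subtracted from its glob, at cost $O(p+\log n)$. When rounding succeeds, all this work, rounding included, costs at most

$$Cnp+O(M(p+\log n)+p^3). \tag{4.1}$$

### 4.2. The Confidence Band

Assume (i)–(iii), and let $m\to\infty$ with $m\le n$. After $k$ doublings the radius is $t_k=2^k\sqrt{p/m}$. Since $E\|x_i\|\le\sqrt p\,\max_j(E|x_{ij}|^p)^{1/p}$, the expected width of the band at a design point is

$$2t_kE\|x_i\|=O(2^kp/\sqrt m). \tag{4.2}$$

Let $T$ be the greatest distance from $\tilde\beta$ to $\beta$ or to a $1$-minimizer of $R$. Since $\epsilon\le1$, Lemma A.2 below, applied to the subsample and to the full sample, gives

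$$T=O_p(m^{-1/2}). \tag{4.3}$$

Once $t_k>T$, the band encloses both the population plane and the full-sample fit, and by Lemma 4.1 the loop stops. The number of cycles is therefore $O_p(1)$, and the final radius satisfies $t\le\max(t_0,2T)$.

An observation inside the final band has $|u_i|\le(t+T)\|x_i\|$. For a large constant $K$, the event $t+T\le K/\sqrt m$ has probability as near one as we please. By (iii), the expected number of observations with $|u_i|\le K\|x_i\|/\sqrt m$ is $O(Kn/\sqrt m)$. Markov's inequality now gives

$$M=O_p(np/\sqrt m). \tag{4.4}$$

### 4.3. The Size of the Subsample

It remains to balance the cost of the preliminary fit against the cost of the globbed problems.

**Theorem 4.1.** *Fix $p$ and $\tau$, assume (i)–(iii), and let $m\to\infty$ with $m\le n$. The algorithm returns an exact minimizer of $R$, and the following hold.*

*(a) For any prescribed asymptotic coverage below one, a fixed number of doublings gives a band of expected width $O(p/\sqrt m)$ with at least that coverage. The algorithm uses $O_p(1)$ cycles, and $M=O_p(np/\sqrt m)$.*

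*(b) Suppose the solver, exact or accurate to $\epsilon$, takes $O_p(N^\alpha p^\nu\log n)$ operations on each problem of $N$ rows passed to it, where $\alpha,\nu\ge1$. Then the total cost is at most*

$$O_p\big(\{m^\alpha+(np/\sqrt m)^\alpha\}\,p^\nu\log n\big)+Cnp. \tag{4.5}$$

*The first term has least order at $m^*=\lceil(np)^{2/3}\rceil$, and for this choice $M=O_p((np)^{2/3})$.*

*(c) With any $n^a$-algorithm and $m=m^*$, the total cost is at most*

$$O_p\big((np)^{2(1+a)/3}p^3\log n\big)+Cnp. \tag{4.6}$$

*For $a<1/2$ this is $(C+o_p(1))np$, against the order $np^2$ of the usual least squares computation.*

**Proof:** Exactness is built into the rounding step, and part (a) is (4.2)–(4.4).

For (b), the solver is called once with $m$ rows and $O_p(1)$ times with at most $M+2$ rows. By Lemmas 4.1 and A.1, rounding succeeds with probability tending to one. Adding (4.1) gives (4.5). Since $m\,(np/\sqrt m)^2=(np)^2$, the larger of $m$ and $np/\sqrt m$ is at least $(np)^{2/3}$, with equality when the two coincide.

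For (c), the bound (3.2) lets us take $\alpha=1+a$ and $\nu=3$. Finally, $2(1+a)/3<1$ when $a<1/2$. ∎

**Remarks.** (1.) The comparison with least squares depends on $C$ being absolute. Linear time for fixed $p$ is already available from Zemel (1984), but with a constant that grows at least exponentially in $p$. (2.) Condition (i) excludes a constant column in the design, here as in PK. The dilation in Lemma A.1 uses this feature. (3.) We make no claim for $p\to\infty$.

## 5. The Role of Condition (iii)

The band width in Theorem 4.1 cannot be obtained from (i) and (ii) alone. Take $p=1$, $\tau=1/2$ and $\beta=0$. Let $x_i$ have a continuous density supported on $[1,2]$, and let $u_i$ be independent of $x_i$ with density $|u|e^{-u^2}$. Every condition holds except positivity at the median.

Almost surely, the full-sample estimate satisfies $\hat\beta\le sn^{-1/4}$ exactly when

$$n^{-1/2}\sum_i x_i\{I(u_i\le x_isn^{-1/4})-\tfrac12\}\ge0.$$

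Condition on the design and on the first $m=o(n)$ responses. By the central limit theorem, the left side is asymptotically normal with mean $s|s|Ex_i^3/2$ and variance $Ex_i^2/4$. So the conditional law of $n^{1/4}\hat\beta$ has a continuous limit. For $m\asymp n^{2/3}$, a band of width $O_p(m^{-1/2})$ has width $o_p(n^{-1/4})$. However it is built from the subsample, it encloses the full-sample fit with probability tending to zero.

The operation count does survive without (iii), although we prove this only for a different way of forming globs. The device, a partition of which any plane meets few cells, comes from range searching (Willard, 1982).

**Proposition 5.1.** *Fix $p$, assume only (i) and (ii), and count taking an integer part as one operation. Then $R$ can be minimized exactly in $Cnp+o_p(n)$ operations.*

**Proof:** Let $K=\lceil n^c\rceil$ with $c=1/\{2(p+1)(p+2)\}$. Cut $[-K,K)^{p+1}$ into $O(\sqrt n)$ cubes of side $K^{-(p+1)}$ and volume $v=K^{-(p+1)^2}$. One pass, of cost $O(np)$, lists and sums the observations in each cube. By Chebyshev's inequality, the chance that some cube holds more than $2Bnv$ observations is at most $1/(B^2nv^2)\to0$. By (ii), $O_p(nK^{-\gamma})$ observations lie in no cube.

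The cubes met by a plane $y=x'b$ have total volume $O(1/K)$, uniformly in $b$. In each other cube the residuals have one sign, so that cube may be treated as a glob. Hence $R(b)$ and a subgradient can be computed exactly in $O_p(n^{1-c\gamma})$ operations, uniformly in $b$.

Now consider a convex function with Lipschitz constant $\Lambda$ and a minimizer of norm at most $D$. The ellipsoid method, or bisection if $p=1$, finds an $\epsilon$-minimizer in $O(p^2\log(\Lambda D/\epsilon))$ steps. Each step needs one value, one subgradient and $O(p^2)$ further operations (Nesterov, 2004, Section 3.2).

For $R$ we may take $\Lambda=nL\sqrt p$. A minimizer $b$ has $R(b)\le R(0)\le nL$, so $|x_i'b|\le2nL/\kappa$ for all $i$. The first $p$ rows then supply a bound $D$ with $\log D=O_p(\log n)$. Thus $O_p(\log n)$ steps suffice, at total cost $o_p(n)$. Rounding finishes the computation, by Lemma A.1. ∎

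## 6. Conclusions

Under (i)–(iii), the Portnoy–Koenker bound for fixed $p$ follows from three facts. Near-minimizers are root-$n$ consistent. Globbing leaves the objective unchanged on a ball and can only lower it elsewhere. And with high probability, a sufficiently accurate fit reveals the optimal basis through its smallest residuals. Because the last fact is used only for the original observations, the distribution of the globbed sample never has to be studied.

## Appendix A

**Lemma A.1.** *Assume (i), and define $\epsilon$ by (3.1). With probability $1-O(1/n)$, $R$ has a unique minimizer $b(h)$, and every $\epsilon$-minimizer $b$ satisfies*

$$\max_{i\in h}|r_i(b)|<\min_{i\notin h}|r_i(b)|.$$

**Proof:** Fix a power of two $\ell\ge n$, and put

$$Q=[-\ell,\ell]^{p+1},\qquad \eta=\ell^{-(p+3)},\qquad \delta=\ell^{-(2p+2)}.$$

When $L=\ell$, all observations lie in $Q$ and $\epsilon=\kappa\eta\delta$. We show that the probability that $L=\ell$ and the conclusion fails is $O(1/\ell)$. Summing over $\ell$ then proves the lemma.

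*The basic residuals are small.* Condition on all observations except $z_i$. Let $A$ be the set of values of $z_i$ for which some minimizer of $R$ has $r_i=0$. It is a projection of a closed set, so it is measurable.

Replacing $z_i$ by $wz_i$, with $w>0$, simply multiplies the $i$th term of $R$ by $w$. A minimizer at which this term vanishes remains a minimizer when the weight is increased. Hence $wA\subset A$ for $w\ge1$. Put

$$A_0=Q\setminus A,\qquad A_1=\{z\in Q\cap A:\ (1-\eta)z\notin A\}.$$

These sets are disjoint, and $(1-\eta)(A_0\cup A_1)\subset A_0$. Comparing volumes gives $(1-\eta)^{p+1}(|A_0|+|A_1|)\le|A_0|$, and so

$$|A_1|\le(p+1)\,\eta\,|Q|.$$

The probability that some $z_i$ lies in its set $A_1$ is therefore at most $nB(p+1)\eta(2\ell)^{p+1}=O(1/\ell)$.

Exclude this event, let $b(h)$ be a minimizer, and take $i\in h$. Then $z_i\in Q\cap A$, so $(1-\eta)z_i\in A$. This means that $R-\eta\rho(r_i)$ attains its minimum at a point where $r_i=0$, and there it equals $R$. Consequently

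$$\eta\,\rho(r_i(b))\le R(b)-\min R\qquad\text{for all } b \text{ and all } i\in h. \tag{A.1}$$

It follows that the minimizer is unique, and that every $\epsilon$-minimizer has $|r_i(b)|\le\delta$ for $i\in h$.

*No other residual is small.* Suppose some $b$ has $p+1$ residuals of absolute value at most $\delta$. The corresponding design vectors are linearly dependent. Solving for the one whose coefficient is largest in absolute value, write

$$x_j=\sum_{i\in g}v_ix_i,\qquad |v_i|\le1,$$

where $g$ consists of the other $p$ indices. The quantity $r_j(b)-\sum_{i\in g}v_ir_i(b)$ does not depend on $b$, so it equals $r_j(b(g))$. Therefore

$$|Y_j-x_j'b(g)|\le(p+1)\delta.$$

Given the observations in $g$, this confines $z_j$ to a slab whose volume within $Q$ is at most $2(p+1)\delta(2\ell)^p$. There are at most $n^{p+1}$ pairs $(g,j)$, so the total probability is $O(\ell^{2p+1}\delta)=O(1/\ell)$. Outside this second event, every $\epsilon$-minimizer has $|r_i(b)|>\delta$ for $i\notin h$. ∎

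**Lemma A.2.** *Under (i)–(iii), $\ \sup\{\|b-\beta\|:R(b)\le\min R+1\}=O_p(n^{-1/2})$.*

**Proof:** First suppose $E\|x_i\|^2<\infty$, as is automatic for $p\ge2$. Let $S=\sum_i x_i\psi(u_i)$. Its terms are centered, so $E\|S\|^2\le nE\|x_i\|^2$. Checking the possible signs gives the familiar identity

$$R(\beta+v)-R(\beta)=-S'v+\sum_i|u_i-x_i'v|\;I\{u_i(u_i-x_i'v)<0\}. \tag{A.2}$$

The summands are nonnegative, so we need only find enough large ones.

By continuity and (iii), the density of $(x_i,u_i)$ has a positive lower bound when $x_i$ is in some open ball $U$ and $u_i$ is near zero. Choose linearly independent $\xi_1,\dots,\xi_p\in U$. Take $c>0$ so small that $\max_k|\xi_k'v|\ge3c\|v\|$ for all $v$, and that the balls $U_k$ of radius $c$ about the $\xi_k$ lie in $U$.

Fix $K$ and let $s=K/\sqrt n$. By Chebyshev's inequality, with probability tending to one, each of the $2p$ cells $U_k\times(0,cs)$ and $U_k\times(-cs,0)$ holds at least $c_1ns$ of the pairs $(x_i,u_i)$. Here $c_1>0$ does not depend on $K$.

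If $\|v\|=s$, then on some $U_k$ the function $x'v$ has constant sign and absolute value at least $2cs$. In the cell over $U_k$ where $u$ has that sign, each observation contributes at least $cs$ to the sum in (A.2). Hence

$$\inf_{\|v\|=s}R(\beta+v)-R(\beta)\ge cc_1K^2-K\|S\|/\sqrt n.$$

For large $K$, the right side exceeds $1$ with probability as near one as we please. By convexity, all $1$-minimizers then lie within distance $s$ of $\beta$.

There remains the case $p=1$ with $Ex_i^2=\infty$, where the iid error model holds. Put $\mu(w)=|F(w)-\tau|$. Since $f(0)>0$, we have $\mu(w)\ge c_2\min(|w|,1)$ for some $c_2>0$. Also $F(1-F)$ vanishes at $\pm\infty$. So for each $\theta>0$ there is a constant $H$ such that

$$F(w)(1-F(w))\le\theta\mu(w)^2+H\mu(w)/|w|\qquad(w\ne0).$$

For $s=\pm K/\sqrt n$, let $W=sR'(\beta+s)=\sum_i sx_i\{I(u_i<sx_i)-\tau\}$. Given the design, $W$ has mean $V=\sum_i|sx_i|\,\mu(sx_i)$ and variance at most $\theta V^2+HV$. With probability tending to one,

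$$V\ge c_2s^2\sum_i\min(x_i^2,1)\ge c_3K^2,$$

where $c_3>0$ does not depend on $K$. Thus $P(W\le V/2)\le4\theta+4H/(c_3K^2)+o(1)$.

Taking $\theta$ small and then $K$ large, we have $W>1$ for both signs of $s$ with probability as near one as we please. Convexity then gives $R(\beta+\lambda s)\ge R(\beta+s)+W>\min R+1$ for all $\lambda\ge2$. ∎

## References

Beier, R. and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization, *SIAM Journal on Computing*, **35**, 855–881.

Chernozhukov, V., I. Fernández-Val and B. Melly (2022). Fast algorithms for the quantile regression process, *Empirical Economics*, **62**, 7–33. arXiv:1909.05782.

Floyd, R.W. and R.L. Rivest (1975). Expected time bounds for selection, *Communications of the ACM*, **18**, 165–172.

Hjort, N.L. and D. Pollard (1993). Asymptotics for minimisers of convex processes, research report. arXiv:1107.3806.

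Koenker, R. and G. Bassett (1978). Regression quantiles, *Econometrica*, **46**, 33–50.

Mulmuley, K., U.V. Vazirani and V.V. Vazirani (1987). Matching is as easy as matrix inversion, *Combinatorica*, **7**, 105–113.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*, Kluwer: Boston.

Park, Y.W. and D. Klabjan (2016). An aggregate and iterative disaggregate algorithm with proven optimality in machine learning, *Machine Learning*, **105**, 199–232. arXiv:1607.01400.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators, *Econometric Theory*, **7**, 186–199.

Portnoy, S. and R. Koenker (1997). The Gaussian hare and the Laplacian tortoise: computability of squared-error versus absolute-error estimators, *Statistical Science*, **12**, 279–300.

Spielman, D.A. and S.-H. Teng (2003). Smoothed analysis of interior-point algorithms: termination. arXiv:cs/0301019.

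Wang, J., P. Wonka and J. Ye (2013). Scaling SVM and least absolute deviations via exact data reduction. arXiv:1310.7048.

Willard, D.E. (1982). Polygon retrieval, *SIAM Journal on Computing*, **11**, 149–165.

Zemel, E. (1984). An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems, *Information Processing Letters*, **18**, 123–128.
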